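## THE MODULUS OF CONTINUITY IN THE INVERSE MAPPING THEOREM FOR MAPS WITH CONVEX GRAPH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a map with closed convex graph between Banach spaces, and let $F^{-1}$ have a local selection with a non-Lipschitz modulus of continuity $\omega$. We determine exactly which moduli can be guaranteed for a local selection of $(f+F)^{-1}$ when the strict derivative of $f$ vanishes. Neither $\omega$ nor any Hölder modulus is among them, even for linear $F$, quadratic $f$, and separable reflexive spaces. In $p$-smooth, $q$-convex spaces, $1<p\le 2\le q<\infty$, the supremum of the guaranteed Hölder exponents is $p/q$.

2020 *Mathematics Subject Classification*. Primary 49J53; Secondary 46B80, 47J07, 54C65.

*Key words and phrases*. Inverse mapping, Hölder selection, modulus of continuity, Bartle–Graves theorem.

Dontchev and Hager [8] proved that a Lipschitz selection of $F^{-1}$ gives rise to a Lipschitz selection of $(f+F)^{-1}$ whenever $f$ is strictly stationary. Here we ask how far the word "Lipschitz" can be relaxed. We show that their statement fails for every weaker modulus of continuity, already for linear $F$, and we find the exact loss for maps with closed convex graph. For instance, a Hölder selection of $F^{-1}$ guarantees a selection of $(f+F)^{-1}$ with modulus $(\log 1/t)^{-L}$ for any given $L>0$, and it guarantees no modulus smaller than all of these.

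All spaces are real Banach spaces, and $B_r(x)$ is the closed ball of radius $r$ about $x$. As in [8], a function $f$ is *strictly stationary* at $x_0$ when its Lipschitz constant on $B_r(x_0)$ tends to zero with $r$. A *quadratic* function is a continuous homogeneous polynomial of degree two; such a function is strictly stationary at $0$. A space is *$q$-convex* (respectively, *$p$-smooth*) if it has an equivalent norm with modulus of convexity of power type $q$ (respectively, modulus of smoothness of power type $p$); see [14].

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Only its values near zero will matter. By concavity,

$$\omega(ct)\le\max\{1,c\}\,\omega(t)\qquad(c,t\ge0).\tag{1}$$

A set-valued map $A$ from $Y$ to $X$ has an *$\omega$-selection around* $(y_0,x_0)$ if there are $r,C>0$ and a function $s:B_r(y_0)\to X$ such that

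$$s(y_0)=x_0,\qquad s(y)\in A(y),\qquad \|s(y)-s(y')\|\le C\omega(\|y-y'\|)$$

for all $y,y'\in B_r(y_0)$. For $\omega(t)=t^\beta$, $0<\beta\le1$, we speak of a *$\beta$-Hölder selection*. If $\omega(t)/t$ is bounded, we recover property (L3) of [8]. Otherwise $\omega(t)/t\to\infty$ as $t\to0$, and we call $\omega$ *non-Lipschitz*.

For a non-Lipschitz $\omega$, fix $t_0\in(0,1/2]$ with $\omega(t_0)\ge2t_0$, and define $t_1,t_2,\dots$ by

$$\omega(t_{k+1})=t_k.\tag{2}$$

Since $\omega(t)\ge2t$ on $[0,t_0]$ and $\omega(t)/t\to\infty$, this sequence is well defined, and

$$t_{k+1}\le t_k/2,\qquad t_k^{1/k}\to0.\tag{3}$$

Non-Lipschitz moduli arise already for linear maps. A bounded linear surjection always has a continuous right inverse (Bartle and Graves [2]). If its range is separable, it has a Lipschitz one only when its kernel is complemented (Godefroy and Kalton [10]). Kalton studied the intermediate case of right inverses that are uniformly continuous on the unit ball. He obtained exact ones from approximate ones by iteration, and he showed that they need not exist [12, 13].

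For perturbed maps, the closest results known to us are those of Borwein and Dontchev [5] and Dontchev [7], which provide selections that are continuous and calm at the reference point; see also Ekeland and Séré [9]. They give no uniform modulus on a neighborhood. Stability of Hölder metric regularity (see, e.g., [6]) is a different question, since all inverse maps in our theorems are pseudo-Lipschitz by [8, 19, 20].

Our main result is

**Theorem 1** (sharp modulus). *Let $\omega$ be a non-Lipschitz modulus, let $t_k$ be given by (2), and let $\sigma$ be a modulus. The following statements are equivalent.*

- (i) *Let $F$ be any map with closed convex graph between Banach spaces $X$ and $Y$, and let $f:X\to Y$ be strictly stationary at $x_0$. If $F^{-1}$ has an $\omega$-selection around $(y_0,x_0)$, then $(f+F)^{-1}$ has a $\sigma$-selection around $(y_0+f(x_0),x_0)$.*
- (ii) *The implication in (i) holds whenever $X$ and $Y$ are separable and reflexive, $F$ is a bounded linear operator, $f$ is quadratic, and $(x_0,y_0)=(0,0)$.*
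- (iii) *There is $\kappa>0$ such that $\sigma(t_k)\ge\kappa^k$ for all $k\ge1$.*

By (3), condition (iii) excludes every Hölder modulus. Uniform convexity restores Hölder selections. The critical exponent, however, is dictated by the spaces, and a nearly Lipschitz selection of $F^{-1}$ does not raise it.

**Theorem 2** (critical exponent). *Let $1<p\le2\le q<\infty$.*

- (a) *Let $X$ and $Y$ be $q$-convex, and let $Y$ be $p$-smooth. Suppose that $F$ has closed convex graph, $y_0\in F(x_0)\cap\operatorname{core}F(X)$, and $f$ is strictly stationary at $x_0$. Then $(f+F)^{-1}$ has a $\beta$-Hölder selection around $(y_0+f(x_0),x_0)$ for each $\beta\in(0,p/q)$.*
- (b) *Let $p<q$, and let $\omega$ be a non-Lipschitz modulus. There are spaces $X$ and $Y$, both $p$-smooth and $q$-convex, a bounded linear $F$, and a quadratic $f$ such that, around $(0,0)$, the map $F^{-1}$ has an $\omega$-selection while $(f+F)^{-1}$ has no $\beta$-Hölder selection with $\beta>p/q$.*

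We leave the case $\beta=p/q$ open. The negative parts of both theorems come from a single construction.

**Lemma** (linear example). *Let $\omega$ be a non-Lipschitz modulus, let $1\le p<q\le\infty$, and put $\gamma=p/q$ and $\delta_k=t_k^{1/(1-\gamma)}$. There are separable reflexive spaces $U,V$ and bounded linear operators $Q,T:U\to V$ with the following properties.*

- (a) *$Q^{-1}$ has an $\omega$-selection around $(0,0)$.*
- (b) *Let $0<\tau\le1/2$, and let $\sigma$ be a modulus. If $(Q-\tau T)^{-1}$ has a $\sigma$-selection around $(0,\bar x)$ for some $\bar x\in U$, then there is $c>0$ such that*

$$\sigma(\delta_k)\ge c^k\delta_k^{\gamma}\qquad\text{for all }k\ge1.\tag{4}$$

- (c) *If $1<p\le2\le q<\infty$, then $U$ and $V$ are $p$-smooth and $q$-convex.*

We first derive the theorems and then construct the example.

*Proof of Theorem 1.* Clearly (i) implies (ii). To prove (ii) $\Rightarrow$ (iii), apply the lemma with $p=1$ and $q=\infty$, so that $\gamma=0$ and $\delta_k=t_k$. Set

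$$X=\mathbf R\times U,\quad Y=\mathbf R\times V,\quad F(\tau,x)=(\tau,Qx),\quad f(\tau,x)=(0,-\tau Tx).\tag{5}$$

By part (a), $F^{-1}$ has an $\omega$-selection around $(0,0)$. Hence (ii) provides a $\sigma$-selection of $(f+F)^{-1}$. Freezing a small $\tau>0$, we obtain a $\sigma$-selection of $(Q-\tau T)^{-1}$ on a ball about $0$. Now (4) is (iii).

Suppose next that (iii) holds; we may take $\kappa\le1/2$. Let $F$ and $f$ be as in (i), and let $s$ be an $\omega$-selection of $F^{-1}$. After translations, $x_0=0$, $y_0=0$, and $f(0)=0$. Multiplying the norms by constants and using (1), we can assume that $s$ maps the unit ball $B_Y$ into the unit ball $B_X$, with modulus $C\omega$. Put

$$G=\operatorname{graph}F\cap(B_X\times B_Y),\qquad D=\tfrac12B_Y.$$

For $0<\rho\le1$, convexity gives $\rho G\subset\operatorname{graph}F$. Thus $(x,\,y-f(\rho x)/\rho)\in G$ implies $\rho x\in(f+F)^{-1}(\rho y)$. We may therefore replace $f$ by $f(\rho\,\cdot)/\rho$, leaving $G$ and $s$ unchanged, and assume that $f$ has Lipschitz constant at most $\varepsilon$ on $B_X$, where $\varepsilon>0$ is at our disposal. It suffices to find a function $x(\cdot)$ on $D$, with modulus a multiple of $\sigma$, such that

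$$x(0)=0,\qquad \big(x(y),\,y-f(x(y))\big)\in G\quad\text{for }y\in D.\tag{6}$$

We use a convex version of the iteration of Graves [11]. Let $\lambda=\kappa^2$ and $\varepsilon=\lambda/6$. Given $y\in D$, start from $(\xi_0,z_0)=(0,0)$ and define

$$w_k=z_k+\lambda^{-k}\big(y-z_k-f(\xi_k)\big),$$

$$(\xi_{k+1},z_{k+1})=(1-\lambda^k)(\xi_k,z_k)+\lambda^k\big(s(w_k),w_k\big).$$

Note that $w_0=y$. If $(\xi_k,z_k)\in G$ and $w_k\in B_Y$, then $(\xi_{k+1},z_{k+1})\in G$, $\|\xi_{k+1}-\xi_k\|\le2\lambda^k$, and $z_{k+1}=y-f(\xi_k)$. Consequently,

$$w_{k+1}=y-f(\xi_k)+\lambda^{-k-1}\big(f(\xi_k)-f(\xi_{k+1})\big),\tag{7}$$

and $\|w_{k+1}\|\le1/2+\varepsilon+2\varepsilon/\lambda\le1$. So the iteration is well defined, and $\xi_k$ converges to a point $x(y)$ with $\|x(y)-\xi_k\|\le3\lambda^k$. Since $G$ is closed and all iterates vanish for $y=0$, (6) holds.

Let primes mark the iterates of a second point $y'\in D$, $y'\ne y$. Put

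$$d_k=\max\{\|y-y'\|,\|\xi_0-\xi_0'\|,\dots,\|\xi_k-\xi_k'\|\},\qquad u_k=\lambda^{-k}d_k.$$

We have $\|w_0-w_0'\|=u_0$. For $k\ge1$, (7) yields

$$\|w_k-w_k'\|\le\big(\lambda^k(1+\varepsilon)+2\varepsilon\big)u_k\le u_k.$$

Hence $d_{k+1}\le d_k+C\lambda^k\omega(u_k)$, that is,

$$u_{k+1}\le\big(u_k+C\omega(u_k)\big)/\lambda.$$

As $\omega$ is non-Lipschitz, there is an integer $l\ge0$ such that $(u+C\omega(u))/\lambda\le\omega(\omega(u))$ for $0\le u\le t_l$. If $\|y-y'\|\le t_{l+2k}$, then (2) and induction give $u_j\le t_{l+2(k-j)}$ for $j\le k$. In particular $d_k\le\lambda^k$, and by (iii),

$$\|x(y)-x(y')\|\le7\kappa^{2k}\le7\kappa^{-l-2}\sigma(t_{l+2k+2}).$$

For the largest such $k$, the right side is at most $7\kappa^{-l-2}\sigma(\|y-y'\|)$. The same bound holds when $\|y-y'\|>t_l$, because $\|x(y)-x(y')\|\le2$. This proves (i).

*Proof of Theorem 2.* For (b), apply the lemma with the given $p$ and $q$, and define $X,Y,F,f$ by (5). A $\beta$-Hölder selection of $(f+F)^{-1}$ would give $\delta_k^{\beta-\gamma}\ge c^k$ by (4). Since $\delta_k\le t_k$, this contradicts (3) if $\beta>\gamma$.

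For (a), put $\gamma=p/q$. We need the following form of Ball's extension theorem [1], whose use for Hölder maps goes back to Naor [16].

(E) *If $Y$ is $p$-smooth and $Z$ is $q$-convex, there is $E\ge1$ with this property: for every closed bounded convex $G\subset Z$, each $\gamma$-Hölder map with constant $H$ from a nonempty subset of $Y$ into $G$ extends to a $\gamma$-Hölder map from $Y$ into $G$ with constant $EH$.*

Indeed, $Y$ has Markov type $p$ [17, Theorem 2.3], so the metric $\|y-y'\|^\gamma$ has Markov type $q$. After renorming, the convex subsets of $Z$ are $W_q$-barycentric and $q$-barycentric with constants depending only on $Z$ [15, §1.2]. Then [15, Corollary 1.12] gives the required map on each finite subset of $Y$. Since $G$ is weakly compact, a pointwise weak cluster point of these maps is the desired extension.

Translate as before. By the Robinson–Ursescu theorem [19, 20], $F(B_X)$ is a neighborhood of $0$, and after rescaling the norm of $Y$ we have $B_Y\subset F(B_X)$. Define $G$ and $D$ as in the preceding proof. The reduction made there applies again, so we need a $\beta$-Hölder solution of (6), with $\varepsilon$ at our disposal.

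Let $E$ be the constant in (E) for $Z=X\oplus_qY$. Put $A=680E$, and choose $\varepsilon$ with

$$A\varepsilon\le\min\{1/2,\ \varepsilon^{\beta/\gamma}\}.$$

Equip $X\times Y$ with the norm $|(x,z)|=(\|x\|^q+\varepsilon^{-q}\|z\|^q)^{1/q}$. This space is isometric to $Z$, so (E) holds for it with the same $E$. The function $\pi(x,z)=z+f(x)$ has Lipschitz constant at most $2\varepsilon$ on $G$.

We first show that, for $g=(x,z)\in G$ and $y\in D$, there is $g'=(x',z')\in G$ with

$$\pi(g')=y,\qquad\|x'-x\|\le17\|\pi(g)-y\|.\tag{8}$$

Let $\Psi(v)=\{\xi:(\xi,v)\in G\}$; this set is nonempty for $v\in B_Y$. Suppose that $\xi\in\Psi(v)$, $\|v'\|\le3/4$, and $d=\|v'-v\|>0$. Then $w=v'+(v'-v)/(4d)$ lies in $B_Y$, and $v'=(1-\theta)v+\theta w$ with $\theta=4d/(1+4d)$. By convexity of $G$,

$$\operatorname{dist}(\xi,\Psi(v'))\le2\theta\le8\|v'-v\|.$$

Thus the closed-valued map $\Phi(\xi)=\Psi(y-f(\xi))$ on $B_X$ is Lipschitz in the Hausdorff metric with constant $8\varepsilon\le1/2$, and $\operatorname{dist}(x,\Phi(x))\le8\|\pi(g)-y\|$. By the fixed point lemma of [8], such a map has a fixed point in $B_r(x)$ whenever $\operatorname{dist}(x,\Phi(x))<r/2$. This gives (8) if $\pi(g)\ne y$; otherwise take $g'=g$.

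Next we construct maps $g_k=(\xi_k,z_k):D\to G$, not necessarily continuous, with $g_k(0)=0$, $\pi(g_k(y))=y$, and

$$\|\xi_k(y)-\xi_k(y')\|\le\eta_k+H_k\|y-y'\|^\gamma,\qquad\eta_k=2(A\varepsilon)^k,\quad H_k=A^k/\varepsilon.\tag{9}$$

The map $g_0$ is obtained from (8) with $g=0$. Given $g_k$, we smooth it by the familiar device of extending from a net (cf. [3]). Since $z_k(y)=y-f(\xi_k(y))$ and $\|y-y'\|\le1$ on $D$,

$$|g_k(y)-g_k(y')|\le2\|\xi_k(y)-\xi_k(y')\|+\|y-y'\|/\varepsilon\le2\eta_k+3H_k\|y-y'\|^\gamma.$$

Let $P\ni0$ be a maximal subset of $D$ whose distinct points satisfy $H_k\|y-y'\|^\gamma\ge\eta_k$. On $P$ the map $g_k$ is $\gamma$-Hölder with constant $5H_k$. By (E), this restriction extends to a map $\tilde g=(\tilde\xi,\tilde z):D\to G$ with constant $5EH_k$. Each $y\in D$ has a point $y'\in P$ with $H_k\|y-y'\|^\gamma<\eta_k$, whence

$$|\tilde g(y)-g_k(y)|\le10E\eta_k,\qquad\|\pi(\tilde g(y))-y\|\le20E\varepsilon\eta_k.$$

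Let $g_{k+1}(y)$ be the point given by (8) for $g=\tilde g(y)$. Then $g_{k+1}(0)=0$ and

$$\|\xi_{k+1}(y)-\tilde\xi(y)\|\le340E\varepsilon\eta_k=\eta_{k+1}/2.$$

This proves (9) for $k+1$ and also shows that $\|\xi_{k+1}(y)-\xi_k(y)\|\le11E\eta_k$.

It follows that $\xi_k$ converges to a solution $x(\cdot)$ of (6), with $\|x(y)-\xi_k(y)\|\le22E\eta_k$. For $t=\|y-y'\|>0$, choose $k\ge0$ with $\varepsilon^{k+1}<t^\gamma\le\varepsilon^k$. Then

$$\|x(y)-x(y')\|\le45E\eta_k+H_kt^\gamma\le(90E+1/\varepsilon)(A\varepsilon)^k\le(90E+1/\varepsilon)\,\varepsilon^{-\beta/\gamma}t^\beta,$$

and (a) is proved.

*Remark.* In the positive parts of the theorems, convexity of the graph cannot be replaced by Lipschitz continuity of $F^{-1}$. Let $X=\mathbf C^2$, $Y=\mathbf C$, and

$$F(\xi,\zeta)=|\xi|\xi+\zeta^2/|\zeta|,\qquad f(\xi,\zeta)=-|\xi|\xi,$$

where $0/0=0$. The two-valued map $re^{i\theta}\mapsto\pm re^{i\theta/2}$ is Lipschitz in the Hausdorff metric, and hence so is $F^{-1}$. Moreover, $y\mapsto(y/|y|^{1/2},0)$ is a $1/2$-Hölder selection of $F^{-1}$. Yet $(f+F)^{-1}$ has no continuous selection near $0$, since such a selection would give a continuous square root on a circle about $0$.

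*Proof of Lemma.* The operator $Q$ will be a direct sum of addition maps $(a,b)\mapsto a+b$, each inverted with modulus $\omega$ by truncation. The operator $T$ feeds the truncated part from one equation into the next, so that $k$ coupled equations force the $k$-fold iterate of $\omega$. The $K$-functionals and the truncation used below are standard tools of real interpolation [4].

Regard $\mathbf R^n$ as the space of functions on $n$ points, each of mass $\mu>0$, with Lebesgue norms $\|\cdot\|_p$ and $\|\cdot\|_q$. For integers $i,j\ge0$, define

$$K_i(x)=\min_{u+v=x}\big(t_i^{-2}\|u\|_p^2+\|v\|_q^2\big)^{1/2},\qquad N_j(x)=\Big(\sum_{i\ge0}t_i^2K_{i+j}(x)^2\Big)^{1/2}.$$

These norms are monotone with respect to the pointwise absolute value. Since $K_i\le K_{i+1}\le\|\cdot\|_q$ and $\sum t_i^2\le1$, we have

$$t_0K_0(x)\le N_j(x)\le N_{j+1}(x)\le\|x\|_q.\tag{10}$$

We claim that

$$N_{j+1}(x)\le\omega(t)\big(N_j(x)/t+2\|x\|_q\big)\qquad\text{for }0<t\le t_0.\tag{11}$$

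Choose $l$ with $t_{l+1}<t\le t_l$, and split the sum defining $N_{j+1}(x)$ at $i=l$. For $i<l$, concavity gives

$$t_i/t_{i+1}=\omega(t_{i+1})/t_{i+1}\le\omega(t)/t,$$

so these terms contribute at most $\omega(t)N_j(x)/t$. The remaining terms contribute at most $2t_l\|x\|_q$ by (3), and $t_l=\omega(t_{l+1})\le\omega(t)$. This proves (11).

For $y\in\mathbf R^n$, put $\rho=K_0(y)$ and define pointwise

$$b(y)=\max\{-2\rho,\min\{y,2\rho\}\},\qquad a(y)=y-b(y).$$

Write $y=u+v$ with $\|u\|_p\le\rho$ and $\|v\|_q\le\rho$. Wherever $a(y)\ne0$, either $|u|>\rho$ or $|v|>\rho$. By Chebyshev's inequality, the support of $a(y)$ has measure at most $2$. Furthermore, $|b(y)|\le\min\{|u|,2\rho\}+|v|$, and therefore

$$\|b(y)\|_q\le2^{1-\gamma}\rho+\rho\le3K_0(y).$$

Given $y,y'\in\mathbf R^n$, put $z=y-y'$, and let $S$ be the union of the supports of $a(y)$ and $a(y')$. The two truncation levels differ by at most $2K_0(z)$, so

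$$|a(y)-a(y')|\le\big(|z|+2K_0(z)\big)\mathbf 1_S.$$

As $S$ has measure at most $4$, both $\|\mathbf 1_S\|_p$ and $\|\mathbf 1_S\|_q$ are at most $4$. Hölder's inequality, applied to an optimal decomposition of $z$, gives $\|z\mathbf 1_S\|_p\le5K_0(z)$. Hence

$$\|a(y)-a(y')\|_p\le13K_0(z),\qquad N_j(a(y)-a(y'))\le N_j(z)+8K_0(z).$$

With $M=13/t_0$, it follows from (10) that

$$\max\big\{\|a(y)-a(y')\|_p,\ N_j(a(y)-a(y')),\ N_j(b(y)-b(y'))\big\}\le MN_j(z)\tag{12}$$

and that $\|b(y)\|_q\le MN_j(y)$. By (11), for $0<t\le t_0$,

$$N_{j+1}(b(y)-b(y'))\le M\omega(t)\big(N_j(z)/t+2N_j(y)+2N_j(y')\big).\tag{13}$$

The constant $M$ does not depend on $j$, $n$, or $\mu$.

We now assemble the spaces. For integers $k,n\ge1$ and $0\le j<k$, take $\mu=\delta_k^p$. Let $V_{k,n,j}$ be $\mathbf R^n$ with the norm $N_j$, and let $U_{k,n,j}$ be $\mathbf R^n\times\mathbf R^n$ with the norm

$$\|(a,b)\|=\big(\|a\|_p^2+N_j(a)^2+N_{j+1}(b)^2\big)^{1/2}.$$

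Let $U$ and $V$ be the $\ell_2$-sums of these finite-dimensional spaces. They are separable and reflexive. The operators act separately on each block $(k,n)$. If $x$ has components $(a_j,b_j)$, $0\le j<k$, in that block, we set

$$(Qx)_j=a_j+b_j,\qquad(Tx)_0=0,\qquad(Tx)_j=b_{j-1}\quad(1\le j<k).$$

By (10), $\|Q\|\le2$, and clearly $\|T\|\le1$.

To prove (a), let $s$ apply the map $y\mapsto(a(y),b(y))$ to every component. From (12), (13), and Minkowski's inequality, we get

$$\|s(y)-s(y')\|\le2M\|y-y'\|+M\omega(t)\big(\|y-y'\|/t+2\|y\|+2\|y'\|\big)$$

for $y,y'\in V$ and $0<t\le t_0$. In particular $s$ maps $V$ into $U$, with $s(0)=0$ and $Qs(y)=y$. For distinct $y,y'\in B_{t_0/2}(0)$, the choice $t=\|y-y'\|$ gives the bound $3M\omega(\|y-y'\|)$.

To prove (c), note that each of the spaces $(\mathbf R^n,K_i)$ and $(\mathbf R^n,\|\cdot\|_p)$ is isometric to a quotient of $\ell_p\oplus_2\ell_q$. Hence $U$ and $V$ are subspaces of quotients of $\ell_2(\ell_p\oplus_2\ell_q)$. For $1<p\le2\le q<\infty$, this space is $p$-smooth and $q$-convex [14, §§1.e–1.f], and both properties pass to subspaces and quotients.

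It remains to prove (b). Let $x(\cdot)$ be a selection of $(Q-\tau T)^{-1}$ on $B_r(0)$ with modulus $C\sigma$. We can assume that $r\le1/2$, and we choose $R\ge1$ with $\|x(y)\|\le R$ on this ball. Fix $k\ge1$, and define $m_k\ge1$ by

$$m_k^{1/p-1/q}=2R/(r\tau^k).$$

Since $\delta_k<1$, there is $n$ for which the total mass $m=n\delta_k^p$ lies in $[m_k,2m_k]$. Put $h=rm^{-1/q}$.

For $\theta\in\{-1,1\}^n$, let $y^\theta\in V$ have the component $h\theta$ in $V_{k,n,0}$ and zeros elsewhere. By (10), $\|y^\theta\|\le r$. The components $(a_j^\theta,b_j^\theta)$ of $x(y^\theta)$ in the block $(k,n)$ satisfy

$$a_0^\theta+b_0^\theta=h\theta,\qquad a_j^\theta+b_j^\theta=\tau b_{j-1}^\theta\quad(1\le j<k).$$

Eliminating all $b_j^\theta$ but the last, we obtain

$$h\theta=w^\theta+\tau^{1-k}b_{k-1}^\theta,\qquad\text{where }w^\theta=\sum_{j<k}\tau^{-j}a_j^\theta.\tag{14}$$

Since $\tau\le1/2$, we have $\|w^\theta\|_p\le R\tau^{-k}$. By the choice of $m$,

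$$\frac1n\sum_{i=1}^n|w^\theta(i)|\le m^{-1/p}\|w^\theta\|_p\le h/2.$$

For a pair $(\theta,i)$, let $\theta'$ be $\theta$ with its $i$th sign reversed. The average of $|w^\theta(i)|+|w^{\theta'}(i)|$ over all pairs is at most $h$. Fix a pair for which this sum is at most $h$. Then (14) gives

$$|b_{k-1}^\theta(i)-b_{k-1}^{\theta'}(i)|\ge\tau^{k-1}h.$$

If $\chi$ is the indicator of the $i$th point, it follows that

$$\|x(y^\theta)-x(y^{\theta'})\|\ge\tau^{k-1}hN_k(\chi),\qquad\|y^\theta-y^{\theta'}\|=2hN_0(\chi).\tag{15}$$

Now $\|\chi\|_p=\delta_k$ and $\|\chi\|_q=\delta_k^\gamma=\delta_k/t_k$. In any decomposition $\chi=u+v$, one of $|u(i)|$ and $|v(i)|$ is at least $1/2$. Thus

$$N_k(\chi)\ge t_0K_k(\chi)\ge t_0\delta_k^\gamma/2.$$

On the other hand, $t_lK_l(\chi)\le\delta_k\min\{1,t_l/t_k\}$ for every $l\ge0$, so (3) gives

$$N_0(\chi)\le(k+4/3)^{1/2}\delta_k\le2k\delta_k.$$

Inserting these estimates in (15), and using $h\le1/2$ and (1), we arrive at

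$$\tfrac12t_0\tau^{k-1}h\,\delta_k^\gamma\le C\sigma(2k\delta_k)\le2kC\sigma(\delta_k).$$

Finally, $h\ge r(2m_k)^{-1/q}$, and $m_k$ is a geometric sequence in $k$. Hence (4) holds for some $c>0$, and the lemma is proved.

We close with several consequences. The first says that case (L3) of [8] has no counterpart for a weaker modulus.

**Corollary 1.** *For a modulus $\omega$, statement (i) of Theorem 1 holds with $\sigma=\omega$ if and only if $\omega(t)/t$ is bounded. For every non-Lipschitz $\omega$, there is a continuous polynomial $\phi$ of degree two between separable reflexive spaces, with $\phi(0)=0$, such that $\nabla\phi(0)^{-1}$ has an $\omega$-selection around $(0,0)$, while $\phi^{-1}$ has neither an $\omega$-selection nor a Hölder selection there.*

*Proof.* The Lipschitz case is contained in [8]. Otherwise take $\phi=f+F$ from (5), with $p=1$ and $q=\infty$. By (3), both $\omega(t_k)=t_{k-1}$ and $t_k^\beta$ decay faster than every geometric sequence. Thus (4) fails for $\sigma=\omega$ and for $\sigma(t)=t^\beta$.

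For the usual moduli, condition (iii) can be made explicit.

**Corollary 2.** *If $\omega(t)=t^\alpha$ with $0<\alpha<1$, then statement (i) of Theorem 1 holds exactly when, for some $L>0$ and all small $t$,*

$$\sigma(t)\ge(\log1/t)^{-L}.$$

*If $\omega(t)=t\log(1/t)$ near zero, the corresponding condition is $\sigma(t)\ge t^{L/\log\log(1/t)}$.*

*Proof.* Let $\nu(t)=k$ for $t_{k+1}<t\le t_k$. Since $\sigma$ is increasing, (iii) means that $\log(1/\sigma(t))$ is bounded above by a multiple of $\nu(t)$ for small $t$. Put $r_k=\log(1/t_k)$. In the first case $r_k=\alpha^{-k}r_0$, so $\nu(t)$ is comparable to $\log\log(1/t)$. In the second case $r_{k+1}-r_k=\log r_{k+1}$ for large $k$. Then $r_{k+1}/r_k\to1$, and by the mean value theorem the increments of $r_k/\log r_k$ tend to $1$. Thus $\nu(t)\sim\log(1/t)/\log\log(1/t)$.

Surjective operators form an open set in the operator norm, and so do operators with a bounded linear right inverse. The Hölder class behaves differently.

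**Corollary 3.** *There are separable reflexive spaces $U,V$ such that the bounded linear operators from $U$ to $V$ whose inverse has a Hölder selection around $(0,0)$ do not form an open set. In fact, an operator with a selection that is $\alpha$-Hölder for every $\alpha<1$ can be a norm limit of surjections with no Hölder selection.*

*Proof.* Apply the lemma with $\omega(t)=t\log(1/t)$ near zero, $p=1$, and $q=\infty$. Let $\tau\to0$ in $Q-\tau T$, and use (3) and (4).

Corollary 5 of [8] gives a Lipschitz selection of $\phi^{-1}$ when $\phi$ is defined on a Hilbert space and has surjective strict derivative. Our last statement is a substitute for superreflexive domains. It also shows that the spaces in Corollary 1 cannot be taken superreflexive.

**Corollary 4.** *Let $X$ be superreflexive, let $Y$ be a Banach space, and let $\phi:X\to Y$ be strictly differentiable at $x_0$ with surjective derivative. Then $\phi^{-1}$ has a Hölder selection around $(\phi(x_0),x_0)$, with an exponent depending only on $X$. For $X=L_r$, $1<r<\infty$, every exponent below $\min\{r/2,2/r\}$ can be used.*

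*Proof.* By Pisier's theorem [18], $X$ is $p$-smooth and $q$-convex for some $1<p\le2\le q<\infty$. For $L_r$, one can take $p=\min\{r,2\}$ and $q=\max\{r,2\}$. The space $Y$ is isomorphic to a quotient of $X$, so it has the same properties. Now use Theorem 2(a) with $F=\nabla\phi(x_0)$ and $f=\phi-F$.
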